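# How Much Sketching Does Online Inference Need? Sharp Efficiency Bounds for Averaged Stochastic SQP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched stochastic sequential quadratic programming replaces each Newton solve by $\tau$ random projections. This inflates the limiting covariance of the averaged iterate and lengthens its confidence intervals. Existing bounds on the inflation become small only after the inner solver has converged. We show that the solver need not converge. In terms of the usual sketching parameters $\mu$ and $\nu$, the relative inflation is at most $3\nu/(\mu\tau^2)$, for every noise covariance and in every unitarily invariant norm. The constant improves to the optimal value $1$ as $\mu\tau\to0$. Thus order $\sqrt{\nu/\mu}$ plain steps suffice, a count previously known only with Nesterov acceleration, and we prove that acceleration does not lower this order. For Kaczmarz sketches of a well-scaled system of size $n$ and condition number $\kappa$, solving takes order $n\kappa^2$ steps. Near-efficient inference takes order $n\kappa$ steps for arbitrary noise, $n\kappa^{2/3}$ for likelihood models, and $n$ for isotropic noise. All three orders are sharp. For isotropic noise we also find the exact best and worst efficiency for every $n$ and $\tau$.

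## 1 Introduction

This paper concerns the equality-constrained stochastic program
$$\min_{x\in\mathbb R^d}\ \mathbb E[F(x;\xi)]\qquad\text{s.t.}\qquad c(x)=0,$$
with $0\le m<d$ constraints. Put $n=d+m$, and let $(x^\star,\lambda^\star)$ be a regular local solution. That is, the constraint Jacobian $G$ has full row rank there, and the Lagrangian Hessian $B$ is positive definite on $\ker G$. With $\Sigma=\operatorname{cov}(\nabla F(x^\star;\xi))$, the offline $M$-estimator has limiting covariance
$$\Xi=K^{-1}\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix}K^{-1},\qquad K=\begin{pmatrix}B&G^\top\\G&0\end{pmatrix}.$$
This is the benchmark for efficiency (Duchi and Ruan, 2021).

The Adaptive Inexact Stochastic Sequential Quadratic Programming (AI-SSQP) method of Na and Mahoney (2025) is an online alternative. For each sample it applies $\tau$ steps of a sketching solver to a Newton system. Du et al. (2025) proved that its averaged iterate is asymptotically normal with a covariance $\bar\Xi\succeq\Xi$, and built confidence intervals by random scaling. They also proved
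$$\frac{\|\bar\Xi-\Xi\|}{\|\Xi\|}\le\frac{(1+\rho^\tau)\rho^\tau}{(1-\rho^\tau)^2},\tag{1}$$
where $\rho=1-\mu$ is the contraction factor of the solver. For a solver with Nesterov momentum, Du et al. (2026) obtained the bound $O((1-\sqrt{\mu/\nu})^\tau)$. Here $\nu\in[1,1/\mu]$ is a variance parameter of the sketch, defined in Section 3.1.

Both bounds are small only when the Newton system is solved accurately. However, averaging cancels any deterministic preconditioner, so the bias of the solver need not be small. We therefore ask: *how many sketching steps are needed for the confidence intervals, as opposed to the Newton direction, to be nearly optimal?* Our answer has four parts.

**(i)** For every problem, every sketching distribution and every $\tau\ge1$, the relative excess covariance is at most $3\nu/(\mu\tau^2)$. For $\mu\tau\le1$ this improves (1) by a factor of order $\mu\nu$, which equals $\kappa^{-2}$ for Kaczmarz sketches. We also identify the optimal leading constant.

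**(ii)** Nesterov acceleration also needs order $\sqrt{\nu/\mu}$ steps. For $1\ll\nu\ll\tau\ll\sqrt{\nu/\mu}$, its worst-case excess is asymptotically at least four times that of the plain solver.

**(iii)** The required number of steps depends on the noise. For Kaczmarz sketches it is of order $n\kappa$ in general, $n\kappa^{2/3}$ under the information identity, and $n$ for isotropic noise. Matching lower bounds hold for any number of constraints.

**(iv)** For unconstrained problems with unit rows and isotropic noise, the supremum of $\operatorname{Tr}\bar\Xi/\operatorname{Tr}\Xi$ over all Hessians is exactly
$$1+\frac1\tau+\frac{(n-2)(2\tau-1)}{\tau^2}.$$

**Related work on sketching solvers and online inference.** Iterate averaging was analyzed by Polyak and Juditsky (1992), and Lee et al. (2022) combined it with random scaling. Wang, Du and Na (2026) studied the last iterate under accelerated sketching. Wang, Ye and Na (2026) removed the excess covariance in unconstrained problems by changing the algorithm to use averaged gradients. Their analysis assumes enough sketching steps for the accelerated solver to be accurate. We determine the excess of the original algorithm.

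The solver is due to Strohmer and Vershynin (2009) and Gower and Richtárik (2015). Its accelerated form, with the parameter $\nu$, is taken from Gower et al. (2018). Dereziński and Dong (2026) proved a condition-free $O(1/\tau)$ bound on its mean squared residual, and Anderson et al. (2025) studied the concentration of its squared error. We need a different quantity, namely the covariance of the output relative to its mean.

We use the second-moment operator of Agaskar et al. (2014), and a Lyapunov function similar to those of Gower et al. (2018) and Berthier et al. (2020). The main additional tool is a matrix version of Chebyshev's sum inequality (Lemma A.2).

### 1.1 Organization and notation

Section 2 recalls the method. Section 3 treats general sketches, and Section 4 treats Kaczmarz sketches. Sections 5 and 6 contain a numerical illustration and conclusions. The proofs are in the appendices.

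We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for an arbitrary unitarily invariant norm, and $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. The Loewner order is $\preceq$, the pseudoinverse is $\dagger$, and $\operatorname{cond}$ is the spectral condition number. A linear map on symmetric matrices is *positive* if it preserves $\preceq$.

## 2 AI-SSQP and Its Limiting Covariance

Iteration $t$ of AI-SSQP has three steps.

**• Step 1: Form the Newton system.** A new sample gives a stochastic Lagrangian gradient $\bar\nabla\mathcal L_t$. Past Hessian samples and the current Jacobian give an estimate $K_t$ of $K$. The exact direction is $\tilde z_t=-K_t^{-1}\bar\nabla\mathcal L_t$.

**• Step 2: Sketch and project.** Start from $z=0$. For each of $\tau$ independent copies of a random matrix $S$, project $z$ onto $\{z:S^\top(K_tz+\bar\nabla\mathcal L_t)=0\}$.

**• Step 3: Update.** Move $(x_t,\lambda_t)$ along the resulting direction, with a stepsize close to $\beta_t=c_\beta(t+1)^{-\beta}$, where $1/2<\beta<1$.

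When $K_t=K$, Step 2 returns $(I-\tilde C)\tilde z_t$, where
$$P=KS(S^\top K^2S)^\dagger S^\top K,\qquad \tilde C=(I-P_{\tau-1})\cdots(I-P_0),$$
and the $P_j$ are independent copies of the orthogonal projection $P$. Define
$$C=\mathbb E\tilde C,\qquad U=I-C,\qquad \mathcal V(X)=\mathbb E[(\tilde C-C)X(\tilde C-C)^\top].$$
The covariance found by Du et al. (2025) is
$$\bar\Xi=U^{-1}\mathbb E[(I-\tilde C)\Xi(I-\tilde C)^\top]U^{-1}=\Xi+U^{-1}\mathcal V(\Xi)U^{-1}.\tag{2}$$

To state their result, let $\omega_t=(x_t-x^\star,\lambda_t-\lambda^\star)$, $\bar\omega_t=t^{-1}\sum_{i<t}\omega_i$, and $V_t=t^{-2}\sum_{i\le t}i^2(\bar\omega_i-\bar\omega_t)(\bar\omega_i-\bar\omega_t)^\top$. Under the smoothness, moment and stepsize assumptions of their Section 3, their functional central limit theorem gives
$$(\sqrt t\,\bar\omega_t,\ V_t)\ \xrightarrow{d}\ \Big(\bar\Xi^{1/2}W(1),\ \bar\Xi^{1/2}\int_0^1W^\circ(s)W^\circ(s)^\top ds\ \bar\Xi^{1/2}\Big).\tag{3}$$
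Here $W$ is a standard Brownian motion and $W^\circ(s)=W(s)-sW(1)$. The random scaling interval in direction $w$ has length proportional to $(w^\top V_tw/t)^{1/2}$. Sketching therefore scales its limiting length by $(w^\top\bar\Xi w/w^\top\Xi w)^{1/2}$.

Du et al. (2025) impose a lower threshold on $\tau$ to obtain global convergence. Their proof of (3) starts from almost sure convergence to $(x^\star,\lambda^\star)$ and makes no further use of that threshold. On quadratic programs, no convergence assumption is needed, as the following standard argument shows.

**Proposition 2.1.** *Let $F(x;\xi)=\frac12x^\top Bx-\xi^\top x$ with $\operatorname{cov}(\xi)=\Sigma$, and let $c$ be affine with Jacobian $G$. Use $K_t=K$ and the stepsizes $\beta_t$. Then (3) holds for every $\tau\ge1$ and every starting point. It also holds for any other solver whose matrices $\tilde C$ are bounded, i.i.d. and independent of the data, with $U$ symmetric positive definite.*

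Every example below is therefore realized by an actual run of the method.

**Remark 2.2.** Our results concern the limiting covariance (2). We do not prove global convergence on nonlinear problems for small $\tau$. A small $\tau$ also lengthens the transient, since the slowest mode contracts at rate $(1-\rho^\tau)\beta_t$.

## 3 Statistical Efficiency of Averaged AI-SSQP

### 3.1 Assumptions and preliminary results

We need only the usual condition for convergence of the solver.

**Assumption 3.1.** The matrix $H=\mathbb EP$ is positive definite.

Let $\mu=\lambda_{\min}(H)$ and $\rho=1-\mu$. We exclude the exact solver, for which $\mu=1$. Let $\nu$ be the least number with
$$\mathbb E[PH^{-1}P]\preceq\nu H.$$
Since $PH^{-1}P\preceq P/\mu$, we have $\nu\le1/\mu$. By independence, $U=I-(I-H)^\tau$. Set
$$u_0=\lambda_{\min}(U)=1-\rho^\tau,\qquad \varepsilon=\frac{\mu\nu\rho^{\tau-1}}{u_0}.$$
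The AM–GM inequality gives $\mu\tau\rho^{(\tau-1)/2}\le u_0\le\mu\tau$. Hence
$$\varepsilon\le\frac\nu\tau,\qquad \frac{\varepsilon}{u_0}\le\frac{\nu}{\mu\tau^2}.\tag{4}$$

Our first result controls the fluctuations of the solver.

**Theorem 3.2.** *Under Assumption 3.1, for every $\tau\ge1$,*
$$\mathcal V(I)\preceq\tfrac52\,\varepsilon\,U\qquad\text{and}\qquad\mathcal V(U^{-1})\preceq\tfrac92\,\varepsilon\,U.$$

In particular, the output $z_\tau=(I-\tilde C)\tilde z$ satisfies
$$\mathbb E\|z_\tau-\mathbb Ez_\tau\|^2\le\frac{5\nu}{2\tau}\|\tilde z\|^2.$$
The solver is thus concentrated around its mean after order $\nu$ steps, although its bias can persist for order $1/\mu$ steps.

### 3.2 Excess covariance

**Theorem 3.3 (Excess covariance of averaged AI-SSQP).** *Under Assumption 3.1, the following hold for every $\Xi\succeq0$, every $\tau\ge1$ and every unitarily invariant norm.*

*(a)*
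$$\|\bar\Xi-\Xi\|_*\le\min\{3,\,1+4\mu\tau\}\,\frac{\mu\nu\,\rho^{\tau-1}}{(1-\rho^\tau)^2}\,\|\Xi\|_*\le\min\{3,\,1+4\mu\tau\}\,\frac{\nu}{\mu\tau^2}\,\|\Xi\|_*.$$

*(b)*
$$\|\bar\Xi-\Xi\|_*\le\frac{9\nu}{2\mu\tau^2}\,\|U^{1/2}\Xi U^{1/2}\|_*.$$

By (a), a relative excess of at most $\epsilon$ is guaranteed once $\tau\ge\sqrt{3\nu/(\mu\epsilon)}$. At this value, $\|C\|=1-O(\sqrt{\mu\nu/\epsilon})$. On an ill-conditioned problem, the solver has then made almost no progress in its slowest direction. Part (b) shows that noise in the directions the solver has not reached contributes little to the excess.

The proof uses only that $P$ is an orthogonal projection. It therefore covers projections in a metric $E\succ0$, after the substitution $z\mapsto E^{1/2}z$. For example, if $m=0$ and $E=B=\Sigma$, then (a) gives $\bar\Xi\preceq\{1+3\nu/(\mu\tau^2)\}\,\Xi$. This controls the intervals in all directions.

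Next we show that (a) is sharp, and compare it with acceleration. With $\theta=\sqrt{\mu/\nu}$ and $z_0=z_0'=0$, the accelerated solver of Gower et al. (2018) and Du et al. (2026) iterates
$$y_j=\frac{z_j+\theta z'_j}{1+\theta},\qquad z_{j+1}=y_j-P_j(y_j-\tilde z),\qquad z'_{j+1}=(1-\theta)z'_j+\theta y_j-\frac\theta\mu P_j(y_j-\tilde z).$$
Let $\bar\Xi_{\rm acc}$ be the covariance (2) for this solver.

**Proposition 3.4.** *Let $m=0$, $n\ge2$ and $0<\mu\le1/(2n)$. Let $S$ be uniform on the coordinate vectors, and take*
$$K=\{(1-n\mu)\mathbf 1\mathbf 1^\top+n\mu I\}^{1/2},\qquad \Xi=aa^\top,\qquad a=\mathbf 1/\sqrt n.\tag{5}$$
*Then $\lambda_{\min}(H)=\mu$, $\nu=n$ and $\operatorname{Tr}\Xi=1$. With $h_a=1-(n-1)\mu$, for every $\tau\ge1$,*
$$\operatorname{Tr}(\bar\Xi-\Xi)\ge\rho^{2\tau}\,\frac{(n-1)h_a}{\mu\tau^2},$$
$$\operatorname{Tr}(\bar\Xi_{\rm acc}-\Xi)\ge(1-\theta-\mu)^{2\tau}\Big(\frac{2n+2\tau-2}{2n+\tau-1}\Big)^2\frac{(n-1)h_a}{\mu\tau^2}.$$

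As $n\to\infty$ and $\mu(n+\tau)\to0$, the worst-case relative excess of the plain solver in trace is therefore $(1+o(1))\,\nu/(\mu\tau^2)$. The accelerated solver also needs order $\sqrt{\nu/\mu}$ steps to bring its excess below a fixed constant. For $1\ll n\ll\tau\ll\sqrt{n/\mu}$, its excess is at least $(4-o(1))\,\nu/(\mu\tau^2)$. Acceleration keeps its faster exponential rate beyond this range.

## 4 Online Inference with Kaczmarz Sketches

Now let $S$ be uniform on $\{e_1,\dots,e_n\}$, as in the experiments of Du et al. (2025). Let $k_i=Ke_i$ and $D=\operatorname{diag}(\|k_i\|)$. Then $H=KD^{-2}K/n$ and $k_i^\top H^{-1}k_i=n\|k_i\|^2$. Consequently,
$$\mathbb E[PH^{-1}P]=nH,\qquad\nu=n,\qquad\mu=\frac1{n\kappa^2},\qquad\text{where }\ \kappa=\|DK^{-1}\|\le\operatorname{cond}(K).\tag{6}$$

Let $\chi=\operatorname{cond}(D)(1+2\|K\|\|G^\dagger\|)$, with $\|G^\dagger\|=0$ if $m=0$. This constant measures the row scaling and the constraint qualification. It stays bounded when the curvature of $B$ on $\ker G$ degenerates. For $\Sigma\neq0$, write $\Delta_\tau=\|\bar\Xi-\Xi\|/\|\Xi\|$.

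**Theorem 4.1.** *For Kaczmarz sketches and every $\tau\ge1$:*

*(a) For arbitrary $\Sigma$, $\ \Delta_\tau\le3\,\kappa^2(n/\tau)^2$.*

*(b) If $\Sigma=B$, then $\Delta_\tau\le\frac92\,\chi\,\kappa\,(n/\tau)^{3/2}$.*

*(c) If $\Sigma\succ0$, then $\Delta_\tau\le\frac92\,\chi^2\operatorname{cond}(\Sigma)\,(n/\tau)$.*

*Conversely, let $d-m\ge4$ and $n\le\tau\le n\kappa^2/2$. There is a regular $K$ with this value of $\kappa$ and with $\chi\le5$ such that, for $\Sigma=B^2$, $B$ and $I$ respectively,*
$$\Delta_\tau\ge\tfrac1{20}\kappa^2(n/\tau)^2,\qquad\Delta_\tau\ge\tfrac1{20}\kappa\,(n/\tau)^{3/2},\qquad\Delta_\tau\ge\tfrac1{20}\,(n/\tau).$$

The condition in (b) is the information identity. It holds for a correctly specified likelihood whose true parameter satisfies the constraints, including the linear and logistic models of Du et al. (2025). For such models, (1) asks for order $n\kappa^2$ steps and the accelerated bound asks for order $n\kappa$. Theorem 4.1 shows that $n\kappa^{2/3}$ is the right order for the plain solver.

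In case (c), $\kappa$ disappears, so there is a finite worst case over all Hessians. It can be computed exactly. Put
$$\phi_{n,\tau}=\frac1\tau+\frac{(n-2)(2\tau-1)}{\tau^2}.$$

**Theorem 4.2 (Exact range of the efficiency).** *Use Kaczmarz sketches, with $n\ge2$ and $\tau\ge1$.*

*(a) Suppose $\operatorname{diag}(\Sigma,0)\preceq\sigma^2D^2$, and let $\Xi_0=\sigma^2K^{-1}D^2K^{-1}$. Then*
$$\operatorname{Tr}(\bar\Xi-\Xi)\le\phi_{n,\tau}\operatorname{Tr}\Xi_0,\qquad\bar\Xi-\Xi\preceq(n-1)\,\Xi_0.$$

*(b) Let $m=0$ and $\Sigma=I$, and let $K$ range over the positive definite matrices with rows of unit length. Then*
$$\min_K\frac{\operatorname{Tr}\bar\Xi}{\operatorname{Tr}\Xi}=\frac1{1-(1-1/n)^\tau},\qquad\sup_K\frac{\operatorname{Tr}\bar\Xi}{\operatorname{Tr}\Xi}=1+\phi_{n,\tau},\qquad\sup_{K,\,w\ne0}\frac{w^\top\bar\Xi w}{w^\top\Xi w}=n.$$

By (3), the trace ratio is the inflation of the limiting mean squared length of the coordinate intervals, summed over the coordinates. In the setting of (b), $2n/\epsilon$ steps keep it below $1+\epsilon$ for every Hessian. The last identity shows that no fixed $\tau$ gives such a guarantee for every individual direction.

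## 5 Numerical Illustration

The numbers in this section are evaluations of the formulas above, not simulations. Take an unconstrained problem with unit rows and $\kappa=1000$. The table lists the number of steps per row that guarantees $\Delta_\tau\le0.1$.

| Bound | Noise | Sufficient $\tau/n$ |
|---|---|---|
| (1) | arbitrary | $2.6\times10^6$ |
| Theorem 4.1(a) | arbitrary | $5.5\times10^3$ |
| Theorem 4.1(b) | $\Sigma=B$ | $1.3\times10^3$ |
| Theorem 4.1(c) | $\Sigma=I$ | $45$ |

For $n=44$, Theorem 4.2(b) places $\operatorname{Tr}\bar\Xi/\operatorname{Tr}\Xi$ between $1.66$ and $3.10$ at $\tau=40$, and between $1$ and $1.22$ at $\tau=400$, regardless of $\kappa$.

## 6 Conclusion and Future Work

We determined how the limiting covariance of averaged AI-SSQP depends on the number of sketching steps. The excess is governed by the variance of the solver relative to its mean, and this becomes small long before the solver converges. The resulting step counts are sharp, and for isotropic noise the worst case has a closed form.

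Two questions remain. The first is the best choice of $\tau$ at a finite sample size, where the transient of Remark 2.2 also matters. The second is whether the factor $\min\{3,1+4\mu\tau\}$ in Theorem 3.3(a) can be replaced by $1$.

## A Preparation Lemmas and Preliminaries

Let $R=I-H$. For an eigenvalue $h$ of $H$, we always write $r=1-h$ and $u=1-r^\tau$. Define
$$\mathcal T(X)=\mathbb E[(I-P)X(I-P)],\qquad\mathcal N(X)=\mathbb E[(P-H)X(P-H)],\qquad Y_k=\mathcal T^k(I).$$
Then $\mathcal T(X)=RXR+\mathcal N(X)$. Telescoping gives
$$\mathcal V(X)=\mathcal T^\tau(X)-R^\tau XR^\tau=\sum_{k=0}^{\tau-1}R^{\tau-1-k}\,\mathcal N(\mathcal T^kX)\,R^{\tau-1-k}.\tag{A.1}$$
The maps $\mathcal T$, $\mathcal N$ and $\mathcal V$ are positive and self-adjoint for $\langle\cdot,\cdot\rangle$. Also $\mathcal T(I)=R$, $\mathcal N(I)=HR$ and $\mathcal N(H^{-1})\preceq(\nu-1)H$. The last relation is an equality for Kaczmarz sketches.

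**Lemma A.1.** *Let $L=H^{-1}+\nu I$. For all $k\ge0$,*
$$Y_{k+1}\preceq\rho Y_k,\qquad\mathcal T^k(L)\preceq\rho^kL,\qquad\mathcal N(L)\preceq\nu(I-R^2)\preceq2\nu H,$$
*and*
$$\mathcal T^k(L)+2\sum_{j<k}Y_j\preceq L.\tag{A.2}$$
*For Kaczmarz sketches, (A.2) is an equality.*

*Proof.* We have $Y_{k+1}=\mathcal T^k(R)\preceq\rho Y_k$. Next,
$$\mathcal T(L)=H^{-1}-2I+\mathbb E[PH^{-1}P]+\nu R\preceq L-2I,$$
with equality under (6). Iterating gives (A.2). Since $\mu L\preceq2I$, we also get $\mathcal T(L)\preceq\rho L$. Finally, $\mathcal N(L)\preceq\nu H+\nu HR=\nu(I-R^2)$. ∎

The next lemma replaces Chebyshev's sum inequality when the factors do not commute.

**Lemma A.2.** *Let $W_0\succeq\dots\succeq W_{\tau-1}\succeq0$ satisfy $\sum_kW_k\preceq\tau M$. Let $0\preceq Q\preceq I$ commute with $M$. Then, for every $\eta>0$,*
$$\sum_{k<\tau}Q^{\tau-1-k}W_kQ^{\tau-1-k}\preceq M\Big\{\Big(1+\frac\eta2\Big)\sum_{j<\tau}Q^{2j}+\frac{(I-Q^\tau)^2}{2\eta}\sum_{j<\tau}Q^j\Big\}.$$

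*Proof.* Let $\bar W=\tau^{-1}\sum_kW_k$ and $\Theta_j=\sum_{k=\tau-j}^{\tau-1}(\bar W-W_k)$. Then $\Theta_0=\Theta_\tau=0$. Monotonicity gives $\Theta_j\succeq0$, and $W_k\succeq0$ gives $\Theta_j\preceq jM$.

Fix a vector $w$ and put $g_j=Q^jw$. Summation by parts gives
$$\sum_{j<\tau}g_j^\top W_{\tau-1-j}\,g_j=\sum_{j<\tau}g_j^\top\bar Wg_j+\sum_{j=1}^{\tau-1}(g_j-g_{j-1})^\top\Theta_j(g_j+g_{j-1}).$$
The first sum on the right is at most $\sum_jg_j^\top Mg_j$.

For term $j$ of the second sum, set $x=\sqrt{2j/\eta}\,(g_j-g_{j-1})$ and $y=\sqrt{\eta/(2j)}\,(g_j+g_{j-1})$. Note that $x^\top My=w^\top MQ^{2j-2}(Q^2-I)w\le0$. Hence
$$x^\top\Theta_jy\le\tfrac14(x+y)^\top\Theta_j(x+y)\le\tfrac j4(x^\top Mx+y^\top My)\le w^\top M\Big\{\frac{j^2}{2\eta}(I-Q)^2+\frac\eta2I\Big\}Q^{2j-2}w.$$
For $s\in[0,1]$, AM–GM gives $j^2(1-s)^2s^{j-1}\le(1-s^j)^2\le(1-s^\tau)^2$. Apply this to the eigenvalues of $Q$ and sum over $j$. ∎

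The last lemma is classical; see Ando (1989).

**Lemma A.3.** *Let $\Psi$ be a positive map with adjoint $\Psi^*$. If $\Psi(I)\preceq\Lambda I$ and $\Psi^*(I)\preceq\Lambda I$, then $\|\Psi(X)\|_*\le\Lambda\|X\|_*$ for all $X\succeq0$.*

*Proof.* Let $s$ be the $k$-th largest eigenvalue of $X$, so that $X\preceq(X-sI)_++sI$. The $k$ largest eigenvalues of $\Psi(X)$ then sum to at most $\Lambda\{\operatorname{Tr}(X-sI)_++ks\}$. This is $\Lambda$ times the corresponding sum for $X$. Ky Fan's dominance theorem completes the proof. ∎

## B Proofs of Main Theorems

### B.1 Proof of Proposition 2.1

Let $\tilde U_t$ be the copy of $I-\tilde C$ used at time $t$, and let $\zeta_t=K^{-1}(\xi_t-\mathbb E\xi,0)$. Then $\omega_{t+1}=\omega_t+\beta_t\tilde U_t(\zeta_t-\omega_t)$, so
$$\mathbb E\|\omega_{t+1}\|^2\le\{1-2\lambda_{\min}(U)\beta_t+O(\beta_t^2)\}\,\mathbb E\|\omega_t\|^2+O(\beta_t^2).$$
By induction, $\mathbb E\|\omega_t\|^2=O(\beta_t)$. Now write
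$$U\omega_t=\tilde U_t\zeta_t+(\omega_t-\omega_{t+1})/\beta_t-(\tilde U_t-U)\omega_t$$
and sum over $t<k$. By summation by parts, the second term contributes $O(k^{\beta/2})$ in $L^2$. The third term gives a martingale of $L^2$ norm $O(k^{(1-\beta)/2})$.

Thus the normalized partial sums of $\omega_t$ and of $U^{-1}\tilde U_t\zeta_t$ differ by $o_P(1)$, both in $L^2[0,1]$ and at the endpoint. The latter vectors are i.i.d. and centered, with covariance $\bar\Xi$. Donsker's theorem gives (3). ∎

### B.2 Proof of Theorem 3.2

We establish two claims, the first for every $\eta>0$:
$$\mathcal V(I)\preceq\varepsilon\{(1+\eta/2)U+U^3/\eta\},\tag{B.1}$$
$$\mathcal V(H^{-1})\preceq2\nu\rho^{\tau-1}U\qquad\text{and}\qquad\mathcal V(H^{-1})\preceq(1+u_0)\,\nu\rho^{\tau-1}I.\tag{B.2}$$
Let $Q=R/\sqrt\rho$. Its eigenvalues $s=r/\sqrt\rho$ satisfy $r\le s\le\sqrt r$. Therefore
$$1-s^\tau\le u,\qquad h\sum_{j<\tau}s^{2j}\le u,\qquad h\sum_{j<\tau}s^j\le(1+\sqrt r)(1-r^{\tau/2})\le2u.\tag{B.3}$$

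**• Proof of (B.1).** By Lemma A.1, the matrices $W_k=\rho^{-k}\mathcal N(Y_k)$ are nonincreasing, and $\sum_k\rho^kW_k\preceq\frac12\mathcal N(L)\preceq\nu H$. Apply the scalar Chebyshev sum inequality to the nonincreasing sequences $\rho^k$ and $w^\top W_kw$. This gives
$$\frac1\tau\sum_{k<\tau}W_k\preceq\frac{\sum_{k<\tau}\rho^kW_k}{\sum_{k<\tau}\rho^k}\preceq\frac{\mu\nu}{u_0}H=:M.$$
By (A.1), $\mathcal V(I)=\rho^{\tau-1}\sum_kQ^{\tau-1-k}W_kQ^{\tau-1-k}$. Lemma A.2 and (B.3) now give (B.1).

**• Proof of (B.2).** By (A.1) and Lemma A.1,
$$\mathcal V(H^{-1})\preceq\mathcal V(L)\preceq\nu\rho^{\tau-1}(I-R^2)\sum_{j<\tau}Q^{2j}.$$
By (B.3), $(1-r^2)\sum_js^{2j}\le2u$. Since $r^2=\rho s^2$ and $s^2\le\rho$, we also have
$$(1-r^2)\sum_{j<\tau}s^{2j}=1-s^{2\tau}+\mu s^2\sum_{j<\tau}s^{2j}\le1+u_0.$$

**• Conclusion.** Taking $\eta=1$ in (B.1) proves the first assertion. Since $r^\tau\le1/(1+\tau h)$, we have $U^{-1}\preceq I+(\tau H)^{-1}$. Also $\nu\rho^{\tau-1}=\varepsilon u_0/\mu\le\varepsilon\tau$. Hence $\mathcal V(U^{-1})\preceq\frac52\varepsilon U+2\varepsilon U$. ∎

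### B.3 Proof of Theorem 3.3

**• Proof of (a).** We apply Lemma A.3 to $\Psi(X)=U^{-1}\mathcal V(X)U^{-1}$. By (B.1) with $\eta=2u_0$,
$$\|\Psi(I)\|\le\varepsilon\max_{u_0\le u\le1}\Big\{\frac{1+u_0}u+\frac u{2u_0}\Big\}=\frac\varepsilon{u_0}\Big(1+\frac32u_0\Big).$$
Here the function of $u$ is convex, and its value at $u_0$ is at least its value at $1$.

Next, $\Psi^*(I)=\mathcal V(U^{-2})$. The function
$$h(u^{-2}-1)=\Big(1+\frac1u\Big)\frac{r^\tau}{\sum_{j<\tau}r^j}$$
is decreasing in $h$. Hence $U^{-2}\preceq I+\mu(u_0^{-2}-1)H^{-1}$. Theorem 3.2 and the second bound in (B.2) give
$$\|\Psi^*(I)\|\le\frac\varepsilon{u_0}\Big\{\frac52u_0+(1-u_0^2)(1+u_0)\Big\}=\frac\varepsilon{u_0}\Big(1+\frac72u_0-u_0^2-u_0^3\Big).$$
Since $u_0^3\ge2u_0^2-u_0$, the last bracket is at most $1+\frac92u_0-3u_0^2<3$. Both norms are thus at most $\min\{3,1+4\mu\tau\}\,\varepsilon/u_0$. Now use (2) and (4).

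**• Proof of (b).** The map $\Psi(X)=U^{-1/2}\mathcal V(U^{-1/2}XU^{-1/2})U^{-1/2}$ is positive and self-adjoint. Theorem 3.2 gives $\Psi(I)\preceq\frac92\varepsilon I$. Moreover,
$$\bar\Xi-\Xi=U^{-1/2}\,\Psi(U^{1/2}\Xi U^{1/2})\,U^{-1/2}.$$
The claim follows from Lemma A.3, $\|U^{-1}\|=1/u_0$ and (4). ∎

### B.4 Proof of Proposition 3.4

The rows of $K$ have unit length, so $H=K^2/n$. Its eigenvalues are $h_a>1/2$ on $a$ and $\mu$ on $a^\perp$. By symmetry, $a^\top Pa=h_a$ always. If $v$ runs over an orthonormal basis of $a^\perp$, then $\mathbb E\,v^\top Pa=0$ and
$$\sum_v\mathbb E(v^\top Pa)^2=h_a-h_a^2=(n-1)\mu h_a.\tag{B.4}$$

For either solver, $U$ is a polynomial in $H$. Let $u_\perp$ be its eigenvalue on $a^\perp$. We show below that $\mathbb E[v^\top\tilde Ca\mid P_0]=-g\,v^\top P_0a$ for a scalar $g$. Conditioning reduces variance, so (2) and (B.4) give
$$\operatorname{Tr}\{U^{-1}\mathcal V(aa^\top)U^{-1}\}\ge(g/u_\perp)^2\,(n-1)\mu h_a.\tag{B.5}$$
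For the plain solver, $g=\rho^{\tau-1}$ and $u_\perp\le\mu\tau$. This proves the first bound.

For the accelerated solver, let $(e,e')$ be the mean errors of $(z_j,z'_j)$ along $v$. With $b=(1-\mu)/(1+\theta)\ge1-\theta-\mu$, one step maps them to
$$e_+=b(e+\theta e'),\qquad e'_+=(1-\theta)e'.$$
If both initial error vectors equal $a$, then after the first step $(e,e')=-v^\top P_0a\cdot(1,\theta/\mu)$. Since $\theta^2/\mu=1/n$,
$$g=b^{\tau-1}+\frac1n\sum_{j=1}^{\tau-1}b^{\tau-j}(1-\theta)^{j-1}\ge(1-\theta-\mu)^{\tau}\Big(1+\frac{\tau-1}n\Big).$$

To bound $u_\perp$, start instead from $e=e'=1$. Then $1-e_+=\mu+b(1-e)+b\theta(1-e')$, and $0\le1-e'\le j\theta$ at step $j$. Hence
$$0<u_\perp\le\mu\tau\Big(1+\frac{\tau-1}{2n}\Big).$$
Substituting into (B.5) proves the second bound.

It remains to check that $U$ is also positive along $a$. In that direction put $s=\theta(e'-e)/(1+\theta)$, and start from $(e,s)=(1,0)$. The mean recursion is
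$$e_+=(1-h_a)(e+s),\qquad(1+\theta)s_+=(1-\theta)s-(1/n-\theta)h_a(e+s).$$
We have $0\le(1/n-\theta)h_a\le1-\theta$ and $h_a>1/2$. By induction, $|s|\le1$ and $|e|<1$ after every step. Thus $U\succ0$, and Proposition 2.1 applies. ∎

### B.5 Proof of Theorem 4.1

**• Upper bounds.** Part (a) follows from Theorem 3.3(a) and (6). For the other parts, $U\preceq\tau H$ gives $\|U^{1/2}K^{-1}\|\le\sqrt{\tau/n}\,\|D^{-1}\|$. Therefore
$$\kappa\,\|U^{1/2}K^{-1}\|\le\operatorname{cond}(D)\sqrt{\tau/n}\,\|K^{-1}\|.\tag{B.6}$$

For (b), let $J=\operatorname{diag}(I_d,-I_m)$. Then $\operatorname{diag}(B,0)=\frac12(JK+KJ)$, so $\Xi=\frac12(K^{-1}J+JK^{-1})$. This is a form of the covariance identity of Aitchison and Silvey (1958). It implies $\|U^{1/2}\Xi U^{1/2}\|\le\|U^{1/2}K^{-1}\|$. By Theorem 3.3(b) and (B.6),
$$\|\bar\Xi-\Xi\|\le\tfrac92\operatorname{cond}(D)\,\kappa\,(n/\tau)^{3/2}\|K^{-1}\|.$$
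Up to sign, the diagonal blocks of $K^{-1}$ are those of $\Xi$. Its upper right block $T$ satisfies $\Xi_{11}B+TG=I$. Restricting this identity to $\ker G$ shows that $\|\Xi\|\|K\|\ge1$. Hence
$$\|T\|=\|(I-\Xi_{11}B)G^\dagger\|\le2\|\Xi\|\|K\|\|G^\dagger\|.$$
Since $\|K^{-1}\|\le\|\Xi\|+\|T\|$, part (b) follows.

For (c), Theorem 3.3(b) and (B.6) give
$$\|\bar\Xi-\Xi\|\le\tfrac92\operatorname{cond}(D)^2\,(n/\tau)\,\|\Sigma\|\|K^{-1}\|^2.$$
Write $K^{-1}=(X\ \ Y)$, where $X$ has $d$ columns. Then $XB+YG=KX=\binom{I_d}0$. Hence $\|X\|\|K\|\ge1$ and $\|Y\|\le2\|X\|\|K\|\|G^\dagger\|$. Since $\|\Xi\|\ge\lambda_{\min}(\Sigma)\|X\|^2$, part (c) follows.

**• Lower bounds.** Let $A$ be the $4\times4$ matrix whose eigenvectors are the normalized columns of a Hadamard matrix, with eigenvalues
$$\kappa^{-2},\quad n/\tau,\quad n/\tau,\quad4-\kappa^{-2}-2n/\tau.$$
It is positive definite with unit diagonal. Take $B=\operatorname{diag}(A^{1/2},I_{d-m-4},0_m)$ and $G=(0\ \ I_m)$. Then $D=I$, $H=\operatorname{diag}(A,I)/n$, $\mu=1/(n\kappa^2)$ and $\chi\le5$.

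For the three choices of $\Sigma$, the matrix $\Xi$ is block diagonal with leading block $A^{-\alpha}$, where $\alpha=0,\frac12,1$ respectively. In each case $\|\Xi\|=\kappa^{2\alpha}$.

Let $v$ be the first eigenvector, padded with zeros. Since $(k_i^\top v)^2=\kappa^{-2}/4$ for $i\le4$,
$$\mathcal N(vv^\top)=\tfrac\mu4\operatorname{diag}(A,0)-\mu^2vv^\top\succeq0.$$
Use (A.1), self-adjointness and $\mathcal T^k(\Xi)\succeq R^k\Xi R^k$. Keeping only the two middle eigenvectors, we get
$$v^\top\mathcal V(\Xi)v\ge\rho^{2\tau}\,\frac{\mu n}{2\tau}\Big(\frac\tau n\Big)^\alpha\sum_{k<\tau}\Big(1-\frac1\tau\Big)^{2k}\ge\frac{\mu n}{20}\Big(\frac\tau n\Big)^\alpha.$$
Here $\rho^{2\tau}\ge1/4$ because $\mu\tau\le1/2$, and the sum is at least $(1-e^{-2})\tau/2\ge0.4\tau$. Dividing by $u_0^2\le\mu^2\tau^2$ and by $\|\Xi\|$ gives $\Delta_\tau\ge\frac1{20}\kappa^{2-2\alpha}(n/\tau)^{2-\alpha}$. ∎

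### B.6 Proof of Theorem 4.2

The matrix $\Xi_0$ is a multiple of $H^{-1}$, and $\mathcal V$ is positive. It therefore suffices to treat $\Xi=\Xi_0=H^{-1}$. For $\tau=1$, the excess is $H^{-1}\mathcal N(H^{-1})H^{-1}=(n-1)H^{-1}$, and all claims hold.

Let $\tau\ge2$. Since $\operatorname{Tr}H=1$, every eigenvalue $h$ lies in $(0,1)$. Put
$$S_1=\sum_{j<\tau}r^j,\qquad S_2=\sum_{j<\tau}r^{2j},\qquad S_3=\sum_{j=0}^{2\tau-2}r^j,\qquad\bar\psi=h\{S_2+(n-2)S_3\}.$$
The equality case of (A.2) reads
$$\mathcal T^k(H^{-1})=H^{-1}+(n-2)I-nY_k-2\sum_{j=1}^{k-1}Y_j,\qquad k\ge1.\tag{B.7}$$

**• The Loewner bound in (a).** Drop the negative terms in (B.7) and substitute into (A.1). This bounds $\mathcal V(H^{-1})$ by the function of $H$ with eigenvalues $\bar\psi$. Since $u=hS_1$ and $S_2\le S_3\le S_1^2$, we have $\bar\psi/u^2\le(n-1)/h$, as required.

**• The trace bound in (a).** Fix a unit eigenvector $v$ with eigenvalue $h$. Set
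$$N=\mathcal N(vv^\top),\quad\ell_k=\langle N,Y_k\rangle,\quad w_k=r^{2(\tau-1-k)},\quad g=\sum_{k=1}^{\tau-1}w_k\ell_k,\quad\psi=v^\top\mathcal V(H^{-1})v.$$
The $\ell_k$ are nonnegative and nonincreasing, with $\ell_0=hr$. By (A.1) and (B.7),
$$v^\top\mathcal V(I)v=hr^{2\tau-1}+g,\qquad\psi=\bar\psi-ng-2\sum_{1\le j<k\le\tau-1}w_k\ell_j.\tag{B.8}$$
For $j<k$, monotonicity gives $2w_k\ell_j\ge w_j\ell_j+w_k\ell_k$. Therefore
$$\psi+(n+\tau-2)g\le\bar\psi.\tag{B.9}$$

We also need a lower bound on $g$. Let $\mathcal S=\sum_{j<k}\mathcal T^j$. As an operator on matrices, $\mathcal T$ is an average of orthogonal projections, so $\mathcal S$ is positive semidefinite. Moreover, $\mathcal S(H)=I-Y_k$, and so $\langle H,\mathcal SH\rangle\le\operatorname{Tr}H=1$. By Cauchy–Schwarz,
$$(\ell_0-\ell_k)^2=\langle N,\mathcal SH\rangle^2\le\langle N,\mathcal SN\rangle.$$
Since $\mathcal T(vv^\top)=r^2vv^\top+N$, we have $Y_k\succeq\mathcal T^k(vv^\top)\succeq r^{2k-2}\mathcal S(N)$. It follows that $\ell_k\ge r^{2k-2}(hr-\ell_k)^2$.

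If $\ell_k\le h^2r$, this gives $\ell_k\ge h^2r^{2k+2}$. Otherwise the same bound is immediate. Hence
$$g\ge g_0:=(\tau-1)h^2r^{2\tau}.\tag{B.10}$$

Now let $v$ run over an eigenbasis. Self-adjointness gives $\operatorname{Tr}\mathcal V(H^{-1})=\langle H^{-1},\mathcal V(I)\rangle$, that is, $\sum_v\psi=\sum_v(r^{2\tau-1}+g/h)$. With $\vartheta=1-1/\tau$, we can thus write
$$\operatorname{Tr}(\bar\Xi-\Xi)=\sum_v\frac\psi{u^2}=\sum_v\frac\Phi h,\qquad\Phi=h(u^{-2}-\vartheta)\,\psi+\vartheta\,(hr^{2\tau-1}+g).$$
It suffices to show that $\Phi\le\phi_{n,\tau}$. The function $\Phi$ is affine and increasing in $(\psi,g)$. On the triangle defined by $\psi\ge0$, (B.9) and (B.10), its maximum is at one of the two vertices where (B.9) is tight.

At the vertex with $\psi=0$, we have $g\le\bar\psi/\tau$, so
$$\tau\Phi\le\tau hr^{2\tau-1}+hS_2+(n-2)hS_3\le\frac r{1+r}+\frac1{1+r}+n-2\le\tau\phi_{n,\tau}.$$
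Here we used $\tau(1-r^2)r^{2\tau-2}\le1$.

At the vertex with $g=g_0$, we need a scalar inequality, which is proved in Appendix C.

**Lemma B.1.** *Let $\tau\ge2$ and $0<h<1$. Put $y=\tau/S_1$, $\delta=(\tau-1)h$, $\Gamma=\tau S_2/S_1^2$, and*
$$\Omega=\delta r^{2\tau}\{1/r+\delta-(1-\vartheta u^2)y^2\}.$$
*Then $\tau S_3\le(2\tau-1)S_2$ and $(1-\vartheta u^2)\Gamma+\max\{\Omega,0\}\le1$.*

At this vertex, $\psi\le\bar\psi-\tau g_0$. Substituting and applying Lemma B.1 gives
$$\tau\Phi\le(1-\vartheta u^2)\,\Gamma\,\Big\{1+(n-2)\frac{S_3}{S_2}\Big\}+\Omega\le1+(n-2)\frac{2\tau-1}\tau=\tau\phi_{n,\tau}.$$
This proves (a).

**• The suprema in (b).** Part (a) gives the upper bounds. For the lower bounds, take $K$ from (5) and let $\mu\to0$. Then $k_i\to a$ and $R\to I-aa^\top$. For a fixed unit vector $v\perp a$,
$$N/\mu=\sum_iv_i^2\,k_ik_i^\top-\mu vv^\top\to aa^\top.$$
Thus $\ell_k\le\ell_1=\langle N,R\rangle=o(\mu)$ for $k\ge1$. By (B.8), $\mu\psi/u^2\to\phi_{n,\tau}$. There are $n-1$ such eigenvectors, and $\mu\operatorname{Tr}H^{-1}\to n-1$. This gives the first supremum.

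Next, the $k=0$ term of (A.1) and (B.4) give
$$a^\top\mathcal V(H^{-1})a=\langle H^{-1},\mathcal V(aa^\top)\rangle\ge\rho^{2\tau}(n-1)h_a\to n-1.$$
Since $a^\top H^{-1}a\to1$, the direction $w=a$ gives the second supremum.

**• The minimum in (b).** Let $b_i=U^{-1}(I-\tilde C)K^{-1}e_i$. For $\Sigma=I$, we have $\bar\Xi=\sum_i\mathbb E\,b_ib_i^\top$ and $\mathbb Eb_i=K^{-1}e_i$.

Since $k_j^\top K^{-1}e_i=0$ for $j\ne i$, the vector $b_i$ vanishes unless row $i$ is drawn. That event has probability $\pi=1-(1-1/n)^\tau$. By Cauchy–Schwarz, $\mathbb E\|b_i\|^2\ge\|K^{-1}e_i\|^2/\pi$. Summing over $i$ gives the bound, and $K=I$ attains it. ∎

## C Proofs of Technical Lemmas

### C.1 Proof of Lemma B.1

Write $p=r^{\tau-1}$ and $q=rp=1-u$. Convexity of $j\mapsto r^{2j}$ gives $S_2/\tau\le(1+p^2)/2$. Bounding each odd power of $r$ by the mean of its neighbors, we get
$$S_3-S_2\le S_2-\frac{1+p^2}2\le\frac{\tau-1}\tau S_2.$$
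This is the first claim.

For the second claim, note that $yu=\tau h$ and $\delta=\vartheta yu$. We also use
$$\sqrt p\le\frac1y\le\frac{1+p}2,\qquad\frac\delta2\le y-1\le\frac\delta{1+p}.\tag{C.1}$$
The first pair follows from AM–GM and convexity. For the second pair, write $y-1=(h/S_1)\sum_{l<\tau}(\tau-1-l)r^l$. For $l\le l'=\tau-1-l$,
$$\frac{\tau-1}2(r^l+r^{l'})\le l'r^l+lr^{l'}\le(\tau-1)r^l\le\frac{\tau-1}{1+p}(r^l+r^{l'}).$$
Summing over these pairs, with weight $1/2$ if $l=l'$, proves (C.1).

**• The term with $\Gamma$.** As in Bhatia and Davis (2000), expand $\sum_{j<\tau}(1-r^j)(r^j-p)\ge0$. Together with (C.1), this gives
$$\Gamma-1\le(y-1)(1-yp)\le\frac{\delta(1-p)}{(1+p)^2}.$$
We have $(1-\vartheta u^2)y=hu+yq(1+u)$. Since $1-p\le u$, we also have $(1-p)(1+u)/u\le2-p$. Hence
$$(1-\vartheta u^2)(\Gamma-1)\le\vartheta u^2\Big\{h+r\,\frac{yp\,(2-p)}{(1+p)^2}\Big\}\le\vartheta u^2\Big\{h+r\,\frac{2-p}3\Big\}.\tag{C.2}$$
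The last step uses $yp\le\sqrt p$ and $\sqrt p/(1+p)^2\le3\sqrt3/16<1/3$.

**• The term $\Omega$.** By (C.1),
$$(1-\vartheta u^2)y^2=y^2-\tau h\delta\ge1+\delta+\delta^2/4-\tau h\delta.$$
Therefore
$$\Omega\le\delta q^2\Big\{\frac hr+\tau h\delta\Big(1-\frac\vartheta4\Big)\Big\}=\delta\tau hp\cdot r\Big\{\frac p\tau+\delta q\Big(1-\frac\vartheta4\Big)\Big\}.$$
Here $\delta\tau hp=\vartheta u^2y^2p\le\vartheta u^2$ and $\delta q=\vartheta\tau hr^\tau\le\vartheta/e$.

The last brace is thus at most $p/2+7/(16e)$ if $\tau=2$, and at most $p/3+3/(4e)$ if $\tau\ge3$. Both are at most $(1+p)/3$. Hence
$$\max\{\Omega,0\}\le\vartheta u^2\,r\,\frac{1+p}3.\tag{C.3}$$

Adding (C.2) and (C.3) yields
$$(1-\vartheta u^2)\Gamma+\max\{\Omega,0\}\le1-\vartheta u^2+\vartheta u^2(h+r)=1.\qquad∎$$
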